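# A Direct Proof of the σ-Separation Criterion for Structural Causal Models with Cycles and Latent Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

The σ-separation criterion of Forré and Mooij reads conditional independences off the graph of a non-linear causal model with cycles and latent confounders. The existing proofs pass to an auxiliary acyclic graph and invoke the Markov property there. We give a short proof that stays in the original graph and assumes no theorem about graphical models. A σ-separation yields two independent groups of noise variables. The conditioned variables can be revealed in rounds, each computed from one group and from the earlier rounds, and no such round can make the groups conditionally dependent. The argument works on arbitrary measurable spaces. We also give a single short proof that σ-separation is closed under both marginalisation and conditioning.

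## 1 INTRODUCTION

Conditioning can create dependence. Graphical separation criteria tell us when it does not. For acyclic causal models the standard criterion is *d-separation* [18], but it can fail for non-linear models with feedback [17]. Forré and Mooij [6, 7] showed that *σ-separation* remains valid for all *modular structural causal models (mSCMs)*. This *σ-separation criterion* [7, Theorem 2.14] is the main theorem behind their causal discovery algorithm, and it is the subject of this note.

The proofs known to us build on the collapsed graph of Spirtes [17] and have three parts:

1. Construct an acyclic graph that represents the same variables.
2. Apply the global Markov property for acyclic graphs.
3. Transfer open walks from the acyclic graph back to the original one.

In [7], part 2 rests on the equivalence of the ordered local and global Markov properties for acyclic directed mixed graphs [16], and the details of part 3 are left to [6]. Acyclification is also the route of [3] and of the 2026 extensions to stochastic differential equations [2] and bipartite graphical models [15].

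Our first and main contribution is a proof that needs none of the three parts. Its graphical step concatenates collider-free walks, without modifying any of them. Its probabilistic step is the tower property of conditional expectation. It proves the criterion in the most general form stated in [7], namely Theorem B.2 there, and the acyclic criterion comes out as a special case.

The ingredients have predecessors. The closest is the *topological separation* of De Lara, Chancelier and Heymann, who characterise d-separation by a splitting of the conditioning set [5, Theorem 5 and Proposition 6]. Our Lemma A.1 adapts one direction of that result to σ-separation and bidirected edges, with a shorter proof. The same authors derive conditional independence from such a splitting when all spaces are countable [10, Theorem 12]. Partition arguments for acyclic models appear in [9, Lemma 19] and [8], and Mayer [14] studies conditional independence through disjoint sets of noise variables in general. That public discussion leaves independent parties conditionally independent is classical in information theory [1, 13]. What we add is the observation that a σ-separation provides exactly such a discussion, with one round per strongly connected component. The ordering of the rounds makes countability unnecessary.

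Our second contribution concerns the other structural theorem of [7], the closedness of σ-separation under marginalisation and conditioning (Theorem 2.20 there). We keep the idea of rerouting inside a loop from [7], but treat both operations at once and avoid the eight-case analysis for conditioning.

Section 2 gives the definitions and statements. Complete proofs follow in Sections A and B, which are independent of each other.

## 2 THEORY

### 2.1 MODULAR STRUCTURAL CAUSAL MODELS

All graphs are finite and all maps are measurable. We write $X_A=(X_v)_{v\in A}$, and $\mathrm{Pa}^G(A)$ for the set of parents of nodes of $A$ in $G$.

**Definition 2.1 (Loops).** A nonempty set $S$ of nodes is a *loop* if each of its nodes can be reached from each other one by a directed walk inside $S$. Singletons are loops. The maximal loops are the *strongly connected components*, or *components* for short.

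The components partition the nodes. They have a *topological order* $S_1,\dots,S_m$, in which all parents of $S_k$ lie in $S_1\cup\dots\cup S_k$.

**Definition 2.2 (mSCM, [6, 7]).** An *mSCM* consists of:

1. a directed graph $G^+$ on $U\,\dot\cup\,V$, where the *latent* nodes $U$ have no parents and the nodes $V$ are *observed*;
2. a measurable space $\mathcal X_v$ for each node, and independent random variables $X_u\in\mathcal X_u$ for $u\in U$;
3. a map $g_S:\mathcal X_{\mathrm{Pa}^{G^+}(S)\setminus S}\to\mathcal X_S$ for each loop $S\subseteq V$, such that the equation $x_S=g_S(x_{\mathrm{Pa}^{G^+}(S)\setminus S})$ implies the corresponding equation for each loop $S'\subseteq S$.

The observed variables are defined along a topological order by
$$X_S=g_S\big(X_{\mathrm{Pa}^{G^+}(S)\setminus S}\big)\qquad\text{for each component }S\subseteq V. \tag{1}$$

**Remark 2.3.** In [7] the spaces are also standard and the latent structure is normalised. We use only the equations (1) and the fact that the latent variables are parentless and independent.

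### 2.2 σ-SEPARATION AND ITS CRITERION

**Definition 2.4 (σ-Connection Graph, [7]).** A *σ-connection graph (σ-CG)* is a graph with directed ($\to$), bidirected ($\leftrightarrow$) and undirected ($-$) edges, together with a partition of its nodes into loops, called *classes*. The class of $v$ is written $\sigma(v)$. Only undirected edges may join a node to itself.

Each end of an edge is marked as a *head* or a *tail*. A *walk* (a "path" in [7]) may repeat nodes and edges, and may consist of one node. An inner position of a walk is a *collider* if both adjacent edges have a head there.

**Definition 2.5 (σ-Separation, [7]).** For a set $Z$ of nodes, a walk is *$Z$-open* if:

1. its endnodes lie outside $Z$;
2. its colliders lie in $Z$;
3. at each non-collider $z\in Z$, every adjacent edge of the walk with a tail there is a directed edge into $\sigma(z)$.

We write $W\perp^\sigma_G Y\mid Z$ if no $Z$-open walk joins a node of $W$ to a node of $Y$.

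Condition 3 collects the chain, fork and undirected cases of [7, Definition 2.9]. It can be checked one edge at a time.

**Remark 2.6 (Cut Edges).** Call an edge *$Z$-cut* if it has a tail at some $z\in Z$ and is not of the form $z\to v$ with $v\in\sigma(z)$. Then a walk is $Z$-open if and only if:

- **(O1)** its endnodes lie outside $Z$;
- **(O2)** its colliders lie in $Z$;
- **(O3)** none of its edges is $Z$-cut.

Indeed, under (O1) every tail at a node of $Z$ sits at an inner non-collider.

**Definition 2.7 (Induced σ-CG, [7]).** The *induced σ-CG* $G$ of an mSCM has node set $V$. For distinct $v,w\in V$ it contains $v\to w$ when $G^+$ does, and $v\leftrightarrow w$ when $v$ and $w$ share a latent parent. It has no undirected edges, and its classes are its components.

**Theorem 2.8 (σ-Separation Criterion, see Corollary A.4).** *Let $G$ be the induced σ-CG of an mSCM. For all $W,Y,Z\subseteq V$, not necessarily disjoint,*
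$$W\perp^\sigma_G Y\mid Z\quad\Longrightarrow\quad X_W\perp\!\!\!\perp X_Y\mid X_Z .$$

The following example shows how the proof works.

**Example 2.9.** Let $Z=\{z_1,z_2,z_3\}$ in the graph with edges
$$w\rightleftarrows z_1\to y\rightleftarrows z_2\to z_3,\qquad w\leftrightarrow z_3 .$$
The cut edges are $z_1\to y$ and $z_2\to z_3$. Give the noise of $\{w,z_1,z_3\}$ to one party and the independent noise of $\{y,z_2\}$ to another.

The first party solves its cycle and announces $X_{z_1}$. The second can then solve its cycle and announces $X_{z_2}$. Finally the first announces $X_{z_3}$. Each announcement uses only the speaker's noise and what is already public, so the two noises remain independent given $X_Z$. The first party knows $X_w$ and the second knows $X_y$, so $X_w\perp\!\!\!\perp X_y\mid X_Z$.

**Remark 2.10.** With d-separation, edges inside a component may be cut too. A cycle can then be divided between the parties, each of whom needs the other's announcement before it can speak. Under σ-separation a component is never divided.

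### 2.3 MARGINALISATION AND CONDITIONING

Fix a σ-CG $G$ and a node $r$ to be removed. Put $C=\emptyset$ to marginalise $r$, and $C=\{r\}$ to condition on it.

**Definition 2.11 (Reduced σ-CG).** A *bridge* is a $C$-open walk with at least one edge, whose endnodes differ from $r$ and whose inner nodes all equal $r$. Its *contraction* is the edge with the same endnodes and end marks. The *reduced graph* $G'$ has:

1. all nodes of $G$ except $r$;
2. the contractions of all bridges as edges, except for directed and bidirected self-loops;
3. the classes $\sigma(v)\setminus\{r\}$ for $v\neq r$.

These classes are loops of $G'$, because a segment $v\to r\to v'$ inside a class is a bridge for either choice of $C$.

**Remark 2.12.** This reproduces [7, Definitions 2.18 and 2.19]. Edges that avoid $r$ are bridges in both cases.

1. For $C=\emptyset$, the other bridges are the non-collider triples at $r$ and the walks that traverse a self-loop $r-r$. The latter add an edge only when both outer edges have heads at $r$, and one traversal suffices.
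2. For $C=\{r\}$, undirected edges at $r$ are cut. The other bridges are the collider triples at $r$, and the chains and forks at $r$ whose outgoing edges stay in $\sigma(r)$.

**Theorem 2.13 (Closedness, see Section B).** *For all sets of nodes $W,Y,Z$ not containing $r$,*
$$W\perp^\sigma_{G'}Y\mid Z\quad\Longleftrightarrow\quad W\perp^\sigma_G Y\mid Z\cup C .$$

**Corollary 2.14.** *Let $w,y\notin Z$ be distinct. Condition on the nodes of $Z$ and marginalise all other nodes except $w$ and $y$, in any order. Then $\{w\}\perp^\sigma_G\{y\}\mid Z$ if and only if no edge joins $w$ and $y$ in the resulting graph.*

*Proof.* Apply Theorem 2.13 repeatedly. In the final graph, any walk from $w$ to $y$ contains an edge between them, and such an edge is $\emptyset$-open. ∎

## 3 CONCLUSION

Once openness is expressed through cut edges, a σ-separation divides the relevant components between two parties with independent noise. The criterion follows by revealing the conditioned variables in topological order. The same description of openness gives closedness under marginalisation and conditioning. Both structural results behind the algorithm of [7] thus have short proofs from the definitions.

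## References

[1] R. Ahlswede and I. Csiszár. Common randomness in information theory and cryptography, I: Secret sharing. *IEEE Trans. Inform. Theory* 39, 1993.

[2] P. Boeken and J. M. Mooij. Causal graphs, Markov properties and do-calculus for stochastic differential equations. arXiv:2607.12140, 2026.

[3] S. Bongers, P. Forré, J. Peters and J. M. Mooij. Foundations of structural causal models with cycles and latent variables. *Ann. Statist.* 49, 2021.

[4] A. P. Dawid. Conditional independence in statistical theory. *J. Roy. Statist. Soc. B* 41, 1979.

[5] M. De Lara, J.-P. Chancelier and B. Heymann. Topological conditional separation. arXiv:2108.03096, 2021.

[6] P. Forré and J. M. Mooij. Markov properties for graphical models with cycles and latent variables. arXiv:1710.08775, 2017.

[7] P. Forré and J. M. Mooij. Constraint-based causal discovery for non-linear structural causal models with cycles and latent confounders. *UAI*, 2018. arXiv:1807.03024.

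[8] T. Fritz and A. Klingler. The d-separation criterion in categorical probability. arXiv:2207.05740, 2022.

[9] J. Henson, R. Lal and M. F. Pusey. Theory-independent limits on correlations from generalised Bayesian networks. arXiv:1405.2572, 2014.

[10] B. Heymann, M. De Lara and J.-P. Chancelier. Causal inference theory with information dependency models. arXiv:2108.03099, 2021.

[11] O. Kallenberg. *Foundations of Modern Probability*, 2nd edition. Springer, 2002.

[12] E. Kushilevitz and N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.

[13] U. Maurer. Secret key agreement by public discussion from common information. *IEEE Trans. Inform. Theory* 39, 1993.

[14] M. G. Mayer. A theory of structural independence. arXiv:2412.00847, 2024.

[15] J. M. Mooij. Causal reasoning with bipartite graphical causal models. arXiv:2608.19831, 2026.

[16] T. Richardson. Markov properties for acyclic directed mixed graphs. *Scand. J. Statist.* 30, 2003.

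[17] P. Spirtes. Directed cyclic graphical representations of feedback models. *UAI*, 1995.

[18] T. Verma and J. Pearl. Causal networks: semantics and expressiveness. *Uncertainty in Artificial Intelligence 4*, 1990.

# SUPPLEMENTARY MATERIAL

## A PROOF OF THE σ-SEPARATION CRITERION

In this section $G$ is a graph on $V$ with directed and bidirected edges, and its classes are its components. Fix $W,Y,Z\subseteq V$. "Cut" means $Z$-cut.

Two sets of nodes *touch* if they intersect or are joined by a bidirected edge. Let $N(t)$ consist of $t$ and all nodes with a directed walk of uncut edges to $t$, and put $N(T)=\bigcup_{t\in T}N(t)$.

**Lemma A.1 (Splitting, cf. [5]).** *If $W\perp^\sigma_G Y\mid Z$, then $K=W\cup Y\cup Z$ is a disjoint union of sets $T\supseteq W\setminus Z$ and $T'\supseteq Y\setminus Z$ such that $N(T)$ and $N(T')$ do not touch.*

*Proof.* Call $s,t\in K$ *linked* if $N(s)$ and $N(t)$ touch. Linked nodes are joined by a walk
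$$s\leftarrow\cdots\leftarrow a\to\cdots\to t\qquad\text{or}\qquad s\leftarrow\cdots\leftarrow a\leftrightarrow b\to\cdots\to t \tag{2}$$
that has no cut edge and no collider. The directed parts may have length zero.

Let $T$ consist of $W\setminus Z$ and all nodes of $K$ reachable from it by a chain of links, and let $T'=K\setminus T$. No link joins $T$ to $T'$, so $N(T)$ and $N(T')$ do not touch.

Suppose that $T$ meets $Y\setminus Z$. Take a shortest chain of links $t_0,\dots,t_n$ from $W\setminus Z$ to $Y\setminus Z$, where $n\ge0$. By minimality, $t_1,\dots,t_{n-1}\in Z$. Concatenate the walks (2) along the chain, taking the one-node walk if $n=0$. The result has endnodes outside $Z$ and no cut edge, and colliders can occur only at the junctions $t_1,\dots,t_{n-1}$. It is therefore $Z$-open, a contradiction. Hence $Y\setminus Z\subseteq T'$. ∎

For random variables, write $\xi\preceq\eta$ if $\xi$ is measurable with respect to the σ-algebra generated by $\eta$. Recall that $\alpha\perp\!\!\!\perp\beta\mid\gamma$ is symmetric in $\alpha$ and $\beta$. It holds if and only if $\mathbb P(F\mid\alpha,\gamma)=\mathbb P(F\mid\gamma)$ almost surely for every $\beta$-measurable event $F$ [11, Proposition 6.6]. The next lemma is standard (cf. [4]).

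**Lemma A.2 (Announcements).** *If $\alpha\perp\!\!\!\perp\beta\mid\gamma$ and $\xi\preceq(\alpha,\gamma)$, then*
$$\text{(a)}\ \ \alpha\perp\!\!\!\perp\beta\mid(\gamma,\xi),\qquad\qquad\text{(b)}\ \ \xi\perp\!\!\!\perp\beta\mid\gamma .$$

*Proof.* For a $\beta$-measurable event $F$ we have, almost surely,
$$\mathbb P(F\mid\alpha,\gamma,\xi)=\mathbb P(F\mid\alpha,\gamma)=\mathbb P(F\mid\gamma).$$
Taking conditional expectations given $(\gamma,\xi)$ shows that $\mathbb P(F\mid\gamma,\xi)$ equals this common value. Its equality with the left side is (a), and its equality with the right side is (b). ∎

**Theorem A.3 (General Form).** *Let $(X_v)_{v\in V}$ and $(E_v)_{v\in V}$ be random variables with values in arbitrary measurable spaces. Assume:*

1. *$E_A$ and $E_B$ are independent whenever $A$ and $B$ do not touch;*
2. *$X_S\preceq\big(X_{\mathrm{Pa}^G(S)\setminus S},E_S\big)$ for each component $S$.*

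*Then $W\perp^\sigma_G Y\mid Z$ implies $X_W\perp\!\!\!\perp X_Y\mid X_Z$.*

*Proof.* Take $T,T'$ from Lemma A.1, and put $A=N(T)$ and $B=N(T')$. These sets do not touch, and
$$W\subseteq A\cup Z,\qquad Y\subseteq B\cup Z,\qquad Z\subseteq A\cup B .$$
Edges inside a component are never cut, so $A$ is a union of components. Every cut edge starts in $Z$, so $\mathrm{Pa}^G(A)\subseteq A\cup Z$. The same two facts hold for $B$.

Let $S_1,\dots,S_m$ be a topological order of the components, and put $Z_k=Z\cap(S_1\cup\dots\cup S_k)$. Thus $Z_0=\emptyset$ and $Z_m=Z$.

*Step 1: each side can compute its own components.* We claim that
$$S_k\subseteq A\quad\Longrightarrow\quad X_{S_k}\preceq(E_A,X_{Z_{k-1}}), \tag{3}$$
and likewise for $B$. If $S_k\subseteq A$, then a parent of $S_k$ outside $S_k$ lies either in $Z_{k-1}$ or in a component $S_j\subseteq A$ with $j<k$. So (3) follows from assumption 2 by induction on $k$.

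*Step 2: announcements preserve independence.* We claim that
$$E_A\perp\!\!\!\perp E_B\mid X_{Z_k}\qquad\text{for }k=0,\dots,m. \tag{4}$$
For $k=0$ this is assumption 1. Suppose that it holds for $k-1$. If $S_k$ misses $Z$, nothing changes. Otherwise $S_k$ meets $A\cup B$, and by symmetry we may assume $S_k\subseteq A$. By (3), Lemma A.2(a) applies with $\xi=X_{S_k\cap Z}$ and gives (4) for $k$.

*Step 3: conclusion.* By (3), $X_W\preceq(E_A,X_Z)$ and $X_Y\preceq(E_B,X_Z)$. Apply Lemma A.2(b) once to each side of (4) with $k=m$. ∎

This theorem contains [7, Theorem B.2]. The hypothesis on the noise there is that sets which are d-separated by $\emptyset$ in the bidirected part of $G$ have independent noise. That is assumption 1, since every bidirected walk with two or more edges has a collider. The structural equations there imply assumption 2.

**Corollary A.4.** *Theorem 2.8 holds.*

*Proof.* Let $E_v$ be the tuple of the variables $X_u$ over all latent parents $u$ of $v$. Sets that do not touch in the induced σ-CG have no common latent parent, which gives assumption 1. Latent nodes have no parents, so the components of $G$ are the observed components of $G^+$, and (1) gives assumption 2. Apply Theorem A.3. ∎

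**Remark A.5.** Step 2 is the measure-theoretic counterpart of the fact that the inputs producing a given transcript of a two-party protocol form a rectangle [12]. It needs neither densities nor regular conditional distributions.

## B PROOF OF CLOSEDNESS UNDER MARGINALISATION AND CONDITIONING

We use the notation of Section 2.3 and put $Z^*=Z\cup C$. As in [7], we reroute inside classes. Since a class is a loop, any two of its nodes are joined inside it, in either direction, by a directed walk without repeated nodes. Such a walk has no collider and no cut edge, whatever the conditioning set.

*Proof of Theorem 2.13.* We turn an open walk in either graph into an open walk in the other with the same endnodes. These endnodes lie in $W\cup Y$, so they differ from $r$ and (O1) carries over.

*From $G'$ to $G$.* Take a $Z$-open walk in $G'$. An edge of it with a tail in $Z$ has the form $z\to v$ with $v\in\sigma(z)$ and $v\ne z$. Replace it by a directed walk from $z$ to $v$ inside their class in $G$. Replace every other edge by a bridge that contracts to it. Such a bridge is $C$-open and has no tail in $Z$, so its colliders lie in $C$ and it has no $Z^*$-cut edge. All replacements preserve end marks, so no collider is created at an old position. The resulting walk is $Z^*$-open.

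*From $G$ to $G'$.* Take a $Z^*$-open walk in $G$. We first remove all edges that join $r$ to some $z\in Z$ and have a tail at $z$. By (O3), such an edge is $z\to r$ with $r\in\sigma(z)$. Replace it by a walk
$$z\leftarrow\cdots\leftarrow r$$
inside $\sigma(z)$ without repeated nodes. This introduces no cut edge and no edge pointing into $r$. The only possible new collider is $z\in Z$. So the walk stays $Z^*$-open and has one fewer edge of the unwanted kind.

When none is left, break the walk at every position whose node differs from $r$. The pieces are bridges, and any piece with a tail in $Z$ is a single uncut edge. Contracting the pieces preserves end marks. It therefore gives a walk that satisfies (O1)–(O3) for $Z$.

This walk may still contain self-loops with a head, which $G'$ omits. Delete them one at a time. Only (O2) could be affected, and only when the self-loop is at a node $v\notin Z$. In that case a position where the self-loop has a head is not a collider. So it is an end of the walk, or the other adjacent edge has a tail there. The same then holds for the merged position after the deletion, so no collider arises. We end with a $Z$-open walk in $G'$. ∎
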